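\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\K}{\mathbf{K}}
\newcommand{\J}{\mathrm j}
\newcommand{\CRHP}{\overline{\mathbb C}_{+}}
\newcommand{\tO}{\widetilde O}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mg}{marg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{On the NP-Hardness of PID Stabilization of Plants with Dead Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that it is NP-hard to decide whether a scalar plant $G(s)e^{-s}$, with $G$ a rational function given in binary, can be stabilized by a PID controller. The three gains are unconstrained, the delay is known, and $G$ can be taken of order at most $45$ and relative degree at least two. Thus no dimension grows with the instance. The reduction turns the positions of two narrow gain-crossover intervals into the unknowns of a quadratic congruence. It gives hardness in the weak sense, and its stabilizable instances have exponentially small modulus margins. We also show that the third gain is responsible. For strictly proper dead-time plants of any order, an algorithm polynomial in the input length and in $\log(1/\mu)$ either finds a stabilizing PI controller or certifies that none has modulus margin at least $\mu$. Unless $\mathrm P=\mathrm{NP}$, there is no such algorithm for PID controllers.
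\end{abstract}

\section{Introduction}\label{sec:intro}
PID stabilization asks whether three real gains can make the feedback loop around a given plant stable. The usual model for this task is a rational transfer function in series with a dead time, and its use goes back to the tuning rules of the 1940s~\cite{ZN:42}. The set of stabilizing gains was described for first-order plants in~\cite{SDB:02}, and for plants of arbitrary order in~\cite{Hoh:09} and~\cite{OZY:09}. Numerical design methods are still being developed~\cite{TM:26}. The complexity of stabilization has been studied mainly for plants without delay. Static output feedback with interval constraints on the gains is NP-hard~\cite{BT:97}. The unconstrained problem was recently proved NP-hard in~\cite{Lof:26}, \cite{ACNT:26} and~\cite{BS:26}, and complete for the existential theory of the reals in~\cite{Liu:26}. In these results the number of gains grows with the instance. With a fixed number of gains the problem is solvable in polynomial time~\cite[Thm.~2]{Liu:26}, and this covers PID control of rational plants. For delay systems, robust stability with a growing number of uncertain delays is NP-hard~\cite{TO:96}. None of these results addresses three gains and one known delay. We prove that PID stabilization is NP-hard in this setting, even for plants of order at most $45$. We also prove that PI stabilization, for plants of any order, can be solved in polynomial time up to an exponentially small modulus margin.

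The reduction combines frequency separation, as used by Barkai and Shames~\cite{BS:26}, with an arithmetic effect of the delay. For a long delay $h$, the closed-loop roots near the imaginary axis are spaced by about $2\pi/h$. Away from sharp resonances, such a root is unstable when the loop gain at its frequency exceeds one. Suppose that the gain exceeds one on an interval of length just below $2\pi/h$. The interval must then fit between two consecutive roots, so its position is forced to be nearly an integer in the appropriate unit. The squared modulus of a PID numerator is quadratic in $\omega^2$, and this lets two such intervals slide simultaneously as the gains vary. We shape the plant so that their positions trace a parabola, and we add three resonances that prevent the controller from shortening them. Stabilization then amounts to finding a lattice point on an arc of a parabola, which is NP-complete by a theorem of Manders and Adleman~\cite{MA:78}. For a PI controller the squared modulus is affine in $\omega^2$. Only one interval can slide, and a problem with one integer unknown is tractable.

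Section~\ref{sec:prob} states the problems and replaces the congruence by inequalities in three real unknowns. Section~\ref{sec:blocks} builds the plant, and Section~\ref{sec:local} describes its closed loop in each frequency region. Section~\ref{sec:reduction} proves the hardness result, Theorem~\ref{thm:nphard}. Section~\ref{sec:pi} gives the algorithm for PI control, Theorem~\ref{thm:pi}. Two calculations are deferred to the appendices.

\begin{remark}[Novelty]
The architecture of the reduction comes from~\cite{BS:26}: a rounding lemma, narrow-band copies of scalar prototypes that are examined one at a time by Rouch\'e's theorem, and a gain bound derived from stability. Complex frequency shifts of prototypes appear in~\cite{Lof:26} and~\cite{Liu:26}. The spacing of roots under a long delay is well known~\cite{LWY:11}, as is root counting at crossover frequencies~\cite{CD:86}. Lemma~\ref{lem:phase} belongs to classical Hermite--Biehler theory~\cite[Ch.~VII]{Lev:80}. To our knowledge, the use of sliding crossover intervals as integer variables and the two resulting theorems are new.
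\end{remark}

\section{Problem statements and the continuous relaxation}\label{sec:prob}
The closed right half-plane is denoted by $\CRHP$. The constant in $O(\cdot)$ is always absolute.

A \emph{plant} is a transfer function $G(s)e^{-hs}$, where $h>0$ is rational and $G=N/D$. Here $N,D\in\mathbb Q[s]$ are nonzero and coprime, $D$ is monic, and $\deg N<\deg D=n$. We call $n$ the order. A plant is encoded by listing $h$ and all coefficients in binary. For a gain $\K=(k_P,k_I,k_D)\in\mathbb R^3$, put
\[
K(s)\coloneqq k_Ds^2+k_Ps+k_I,\qquad
L(s)\coloneqq\frac{K(s)}{s}G(s)e^{-hs},\qquad
\chi(s)\coloneqq sD(s)+K(s)N(s)e^{-hs}.
\]
A PI gain is one with $k_D=0$. When $k_D$ is free we require $\deg N\le n-2$, so the closed loop is always of retarded type. The gain is \emph{stabilizing} if $\chi$ has no zeros in $\CRHP$, which is equivalent to exponential stability~\cite{HV:93}. Its \emph{modulus margin} is
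\[
\mg(\K)\coloneqq\inf_{\omega\in\mathbb R}\abs{1+L(\J\omega)}.
\]
Replacing $s$ by $s/h$ and rescaling the gains normalizes the delay to $1$. This preserves the order, the stabilizability by PI or PID gains, and the margins.

\begin{definition}[PID stabilization]
Given a plant with $\deg N\le n-2$, decide whether some $\K\in\mathbb R^3$ is stabilizing.
\end{definition}

\begin{definition}[Quadratic congruences (QC)]
Given positive integers $a,b,c$ in binary, decide whether there is an integer $y$ with $0<y<c$ and $y^2\equiv a\pmod b$.
\end{definition}

QC is NP-complete~\cite{MA:78}, \cite[Problem AN1]{GJ:79}. We give a polynomial-time many-one reduction from QC to PID stabilization.

\subsection{The continuous congruence problem}
Let $\lambda_1,\lambda_2>0$ be the absolute rational constants of Lemma~\ref{lem:coord} below. For a QC instance, set
\[
X\coloneqq\max\{a,b,c,X_0\},\qquad M\coloneqq X^7,\qquad \eta\coloneqq X^{-9},
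\]
where the integer $X_0\ge2$ is an absolute constant, chosen in Lemma~\ref{lem:round}. Define
\[
g(y)\coloneqq\frac{y^2-a}{b},\qquad
S(y)\coloneqq\frac1b\Bigl(\frac{(y-1)y(2y-1)}6-ay\Bigr).
\]
Then $S(y+1)-S(y)=g(y)$, and the congruence says that $g(y)$ is an integer. We use the polynomials
\[
\begin{aligned}
\phi_1(x)&\coloneqq\frac{x(x-1)}2+\frac{S(x)}M+\frac{x^4}{M^2},&\qquad
\psi_1(t)&\coloneqq-\frac{t(t+1)}2+\frac{S(t)+S(t+1)}{2M},\\
\phi_2(x)&\coloneqq\frac{x(x-1)}{2M},&
\psi_2(t)&\coloneqq-\frac{t(Mt+1)}2,
\end{aligned}
\]
and the cubic $\Psi\coloneqq\lambda_1(\psi_1-3\eta)+\lambda_2(\psi_2-3\eta)$. Since $\phi_1''(x)=1+(2x-1)/(bM)+12x^2/M^2$, we have
\begin{equation}\label{eq:convex}
\phi_1(0)=\phi_2(0)=0,\qquad \phi_1''\ge\tfrac12,\qquad \phi_2''=1/M\qquad\text{on }\mathbb R.
\end{equation}

\begin{definition}[Feasibility with slack]\label{def:feas}
A triple $(t,u_1,u_2)\in\mathbb R^3$ is \emph{$\theta$-feasible} if
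\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} $\frac12+\theta\le t\le c-\frac12-\theta$;
\item\label{F2} $\lambda_1u_1+\lambda_2u_2\ge\Psi(t)+(\lambda_1+\lambda_2)\theta$;
\item\label{F3} $u_i+tm\le\phi_i(m)-\theta$ for $i=1,2$ and all $m\in\mathbb Z$.
\end{enumerate}
\end{definition}

Condition~\ref{F3} bounds each $u_i$ by a concave piecewise affine function of $t$. Condition~\ref{F2} can be met only near a common breakpoint of these two functions.

\begin{lemma}[Rounding]\label{lem:round}
If $X_0$ is large enough, the following hold.
\begin{enumerate}[label=(\alph*)]
\item Every YES instance has an $\eta$-feasible rational triple with entries of modulus at most $X^{10}$.
\item If there is a $(-\eta)$-feasible triple, then the instance is a YES instance.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $E_i(m,t)\coloneqq\phi_i(m)-tm-\psi_i(t)$. Expanding gives
\[
E_1=\frac{(m-t)(m-t-1)}2+\frac{2S(m)-S(t)-S(t+1)}{2M}+\frac{m^4}{M^2},\qquad
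E_2=\frac{(m-Mt)(m-Mt-1)}{2M}.
\]
Let $t=y+z$ with $y\in\{0,\dots,c\}$ and $\abs z\le1/2$. In this range $S'=O(X^2)$ and $g(y)/M=O(X^{-5})$. Hence
\begin{equation}\label{eq:E1}
\begin{aligned}
E_1(y,t)&=\tfrac12\bigl(z-g(y)/M\bigr)+\tfrac12z^2+O(X^{-5}\abs z+X^{-10}),\\
E_1(y+1,t)&=-\tfrac12\bigl(z-g(y)/M\bigr)+\tfrac12z^2+O(X^{-5}\abs z+X^{-10}).
\end{aligned}
\end{equation}

(a) Let $y$ solve the instance, and take $z=g(y)/M$. Then $Mt$ is an integer, so $E_2(m,t)\ge0$ for all integers $m$. Both values in \eqref{eq:E1} are $O(X^{-10})$. By \eqref{eq:convex}, the second differences of $E_1(\cdot,t)$ are at least $1/2$, so one of these values is its minimum over $\mathbb Z$. Thus $E_1(m,t)\ge-\eta$ on $\mathbb Z$. The choice $u_i=\psi_i(t)-2\eta$ satisfies \ref{F1}--\ref{F3} with $\theta=\eta$, and the size bound is immediate.

(b) Let $y$ be an integer nearest to $t$, and set $d_1\coloneqq\abs{z-g(y)/M}$ and $d_2\coloneqq\dist(Mt,\mathbb Z)$. We have $\abs z\le d_1+O(X^{-5})$ and $d_1\le\frac12+O(X^{-5})$. The smaller value in \eqref{eq:E1} is therefore at most
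\[
-\tfrac14d_1+O(X^{-5}d_1+X^{-10})\le-\tfrac15d_1+\eta.
\]
Also $E_2(\lceil Mt\rceil,t)\le-d_2/(4M)$. Condition~\ref{F3} now gives
\[
u_1-\psi_1(t)\le-\frac{d_1}5+2\eta,\qquad u_2-\psi_2(t)\le-\frac{d_2}{4M}+\eta.
\]
By~\ref{F2}, the combination of the left-hand sides with weights $\lambda_1,\lambda_2$ is at least $-4(\lambda_1+\lambda_2)\eta$. Hence $d_1=O(\eta)$ and $d_2=O(M\eta)$, and
\[
\dist(g(y),\mathbb Z)\le Md_1+d_2=O(X^{-2})<1/b.
\]
Since $bg(y)$ is an integer, so is $g(y)$. Finally $z=O(X^{-5})$, so~\ref{F1} gives $0<y<c$.
\end{proof}

\section{Scalar building blocks and the plant family}\label{sec:blocks}
The plant must impose \ref{F1}--\ref{F3} through stability alone. Two pass bands, at the frequencies $\nu_1\coloneqq1$ and $\nu_2\coloneqq3$, will impose~\ref{F3}. Three resonances near the frequency $2$ will impose \ref{F1} and~\ref{F2}.

The construction depends on an integer $Y$. Set
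\begin{equation}\label{eq:scales}
H\coloneqq Y^4,\qquad \eps\coloneqq H^{-5},\qquad\text{and choose } h\in\mathbb Q\text{ with }\abs{h-2\pi H}\le H^{-7}.
\end{equation}
We write $A=\tO(B)$ if $\abs A\le X^CB$ for an absolute constant $C$ that does not depend on $Y$. The statements of Sections~\ref{sec:blocks}--\ref{sec:reduction} are made for $Y\ge X^q$, where $q$ is a sufficiently large absolute constant. In particular, each of the finitely many terms $\tO(1/Y)$ below is smaller than any prescribed constant multiple of $\eta$.

\subsection{Coordinates for the gain}
Let $K_0(s)\coloneqq2s^2+s+1$, which is Hurwitz. We represent a gain by the function $r\coloneqq K/K_0$. These functions form a three-dimensional real space, on which $\norm r\coloneqq\max_i\abs{r(\J\nu_i)}$ is a norm. Put $\sigma_i\coloneqq(-1)^i$. The next lemma is proved in Appendix~\ref{app:coord}.

\begin{lemma}[Gain coordinates]\label{lem:coord}
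This space has a basis $r_0,r_1,r_2$ with rational coefficients such that, for $i,l\in\{1,2\}$,
\[
\re r_0(\J\nu_i)=0,\qquad
\frac{d}{d\omega}\re r_0(\J\omega)\Big|_{\omega=\nu_i}=\sigma_i\kappa_i,\qquad
\re r_l(\J\nu_i)=\begin{cases}\kappa_i,&l=i,\\0,&l\ne i,\end{cases}
\]
and $r_0(2\J)=\J\xi$, $r_l(2\J)=-\lambda_l\xi$. Here the $\kappa_i$ and $\lambda_l$ are positive rationals, and $0\ne\xi\in\mathbb Q(\J)$.
\end{lemma}

Every gain thus has unique coordinates $(t,u_1,u_2)\in\mathbb R^3$ with
\begin{equation}\label{eq:coord}
r=1+\eps\,(Ht\,r_0+u_1r_1+u_2r_2).
\end{equation}
At the frequency $2$ this reads
\begin{equation}\label{eq:zeta}
r(2\J)=1+H^{-4}\xi\zeta,\qquad
\zeta\coloneqq\J t-\frac{\lambda_1u_1+\lambda_2u_2}{H}.
\end{equation}

\subsection{The pass-band block}
We apply a double band-pass transformation to the third-order Butterworth filter:
\[
Z(s)\coloneqq\frac{(s^2+1)(s^2+9)}{s(s^2+4)}=s+\frac9{4s}+\frac{15s}{4(s^2+4)},\qquad
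W_b\coloneqq\frac1{(1+Z)(1+Z+Z^2)}.
\]
The instance enters through a small correction of $W_b$. Let $\Phi$ be the real rational function with denominator $(s+1)^{19}$ and numerator of degree at most $19$ whose Taylor polynomial of degree four at $\J\nu_i$ is
\[
\kappa_i\,\phi_i\bigl(-\J\sigma_iH(s-\J\nu_i)\bigr),\qquad i=1,2.
\]
With their conjugates these are $20$ Hermite interpolation conditions, so $\Phi$ exists, is unique, and has rational coefficients.

\begin{proposition}[Pass-band block]\label{prop:band}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $W_b$ has order $12$, no poles in $\CRHP$, and triple zeros at $0,\pm2\J,\infty$. Moreover,
\[
\abs{W_b(\J\omega)}^2=\frac1{1+\abs{Z(\J\omega)}^6},\qquad W_b(\pm\J\nu_i)=1,
\]
and $\abs{W_b}<1$ at all other points of $\CRHP$.
\item $\Phi=\tO(H^4)$ on $\re s\ge-1/2$. For real $\abs x\le H/4$,
\[
\Phi\bigl(\J(\nu_i+\sigma_ix/H)\bigr)=\kappa_i\phi_i(x)+\tO(\abs x^5/H).
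\]
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The partial fraction expansion shows that $\re Z\ge0$ on $\CRHP$, so the denominator of $W_b$ does not vanish there. The modulus formula holds because $Z(\J\omega)$ is imaginary. The last assertion follows from the maximum principle.

(ii) The interpolation data are $\tO(H^4)$, and the numerator is a fixed linear function of them. This gives the first bound. The Taylor remainder at $\J\nu_i$ is then $\tO(H^4\abs{x/H}^5)$.
\end{proof}

\subsection{The resonant blocks}
Define three complex prototypes by
\[
f_{-1}(p)\coloneqq\J\bigl(\tfrac12-p\bigr),\qquad
f_1(p)\coloneqq\J\bigl(c-\tfrac12+p\bigr),\qquad
f_0(p)\coloneqq p+\Xi(p),\quad\text{where }
\Xi(p)\coloneqq-\frac{\Psi(-\J p)}{H(1+p/Y)^3}.
\]
Block $l$ will exclude, up to a small error, the values of $\zeta$ in $f_l(\CRHP)$. For $l\in\{-1,0,1\}$, set
\[
\omega_l\coloneqq2+lH^{-7},\qquad
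R_l(s)\coloneqq\frac1{1+H^{-4}\xi f_l(p)}\quad\text{with } p=H^{18}(s-\J\omega_l),
\]
and let $\bar R_l$ be obtained from $R_l$ by conjugating its coefficients.

\begin{proposition}[Resonant blocks]\label{prop:res}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\Xi'=\tO(Y^{-2})$ on $\CRHP$, and $H\,\Xi(\J t)=-\Psi(t)+\tO(1/Y)$ for real $\abs t\le X$.
\item If $\abs{s-\J\omega_l}\ge H^{-7}/2$, then $R_l(s)=O\bigl(H^{-14}/\abs{s-\J\omega_l}\bigr)$.
\end{enumerate}
\end{proposition}
\begin{proof}
If $\re p\ge-Y/2$ or $\abs p\ge2Y$, then $\abs{1+p/Y}\ge\frac14\max\{1,\abs p/Y\}$. Since $\Psi$ is a cubic with coefficients $\tO(1)$, we get $\Xi(p)=\tO(Y^3/H)=\tO(1/Y)$ for these $p$. Cauchy's estimate on disks of radius $Y/2$ bounds $\Xi'$. The formula for $\Xi(\J t)$ follows from the definition. In (ii) we have $\abs p\ge H^{11}/2$, so $\abs{f_l(p)}\ge\abs p/2$. The claim follows because $H^{-4}\abs p=H^{14}\abs{s-\J\omega_l}\ge H^7/2$.
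\end{proof}

\subsection{The plant family}
We connect the blocks in parallel, with one further term that accommodates the integrator:
\begin{equation}\label{eq:plant}
W\coloneqq W_b\,(1-\eps\Phi)+\sum_{l=-1}^{1}\bigl(R_l+\bar R_l\bigr)-\frac{H^{-14}}s,\qquad
G\coloneqq-\frac{s\,W}{K_0}.
\end{equation}
Write $G=N/D$ in lowest terms. With $F\coloneqq rW$, the closed loop satisfies
\begin{equation}\label{eq:chi}
L=-Fe^{-hs},\qquad \chi=sD\,\bigl(1-Fe^{-hs}\bigr).
\end{equation}

\begin{lemma}[The plant]\label{lem:plant}
$G$ has rational coefficients, order at most $45$, and relative degree at least two. The zeros of $sD$ in $\CRHP$ are exactly the poles of $W$ there, with the same multiplicities.
\end{lemma}
\begin{proof}
The functions $W_b$, $\Phi$, the six resonant terms and $1/K_0$ contribute at most $12$, $19$, $2(1+4+1)$ and $2$ poles. The pole of $W$ at the origin is simple and is cancelled in $G$, so $D(0)\ne0$. The function $W$ is strictly proper, which gives the relative degree. The last claim holds because $s/K_0$ is finite and nonzero on $\CRHP\setminus\{0\}$.
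\end{proof}

\section{Frequency separation and local estimates}\label{sec:local}
To obtain a margin together with stability, we consider the perturbed function
\[
\chi_\delta\coloneqq sD\,\bigl(1-\delta-Fe^{-hs}\bigr),\qquad \delta\in\mathbb C,\quad\abs\delta\le H^{-6}.
\]
The resonant regions are the half-disks
\[
\Delta_l\coloneqq\{s\in\CRHP:\abs{s-\J\omega_l}\le H^{-7}/2\}.
\]
In the variable $p$, each of them becomes $\{p\in\CRHP:\abs p\le H^{11}/2\}$.

\begin{lemma}[Resonant regions]\label{lem:reslocal}
Suppose that $\norm r=O(1)$. The zeros of $\chi_\delta$ in $\Delta_l$ are the solutions of
\begin{equation}\label{eq:reslocal}
f_l(p)=\zeta+\mathcal E_l(p),
\end{equation}
where $\mathcal E_l$ is analytic on the half-disk and $\mathcal E_l=O(H^{-2})$.
\end{lemma}
\begin{proof}
By Propositions~\ref{prop:band} and~\ref{prop:res}, the function $W-R_l$ is analytic and $O(H^{-7})$ on $\Delta_l$. The function $R_l$ has no zeros there. Lemma~\ref{lem:plant} therefore shows that $sDR_l$ is analytic and nonzero on $\Delta_l$. By \eqref{eq:scales}, $e^{hs}=1+O(H^{-6})$ on $\Delta_l$, and hence
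\[
A\coloneqq(1-\delta)e^{hs}-r\,(W-R_l)=1+O(H^{-6}).
\]
Now $\chi_\delta=(sDR_l)\,Ae^{-hs}\,(1/R_l-r/A)$, and $r/A=r(2\J)+O(H^{-6})$. Substituting \eqref{eq:zeta} and the definition of $R_l$, and dividing by $H^{-4}\xi$, gives \eqref{eq:reslocal}.
\end{proof}

For the pass bands, fix an absolute constant $\rho\in(0,1/8]$ such that $\abs{W_b-1}\le1/4$ on the disks $\abs{s-\J\nu_i}\le2\rho$. These disks contain no root of $K_0$, and on them
\begin{equation}\label{eq:Wband}
W=W_b\,(1-\eps\Phi)\bigl(1+O(H^{-14})\bigr),\qquad \eps\Phi=\tO(1/H),\qquad \abs{W-1}\le\tfrac13.
\end{equation}
Let $I_i\coloneqq[\nu_i-\rho,\nu_i+\rho]$. We parametrize $I_i$ by $\omega=\nu_i+\sigma_ix/H$. Since $H\nu_i$ is an integer, \eqref{eq:scales} gives
\begin{equation}\label{eq:lattice}
h\omega\equiv2\pi\sigma_ix+O(H^{-7})\pmod{2\pi}.
\end{equation}
The next lemma, proved in Appendix~\ref{app:band}, shows that the loop gain compares the line $u_i+tx$ with $\phi_i(x)$.

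\begin{lemma}[Pass bands]\label{lem:bandlocal}
Suppose that $t,u_1,u_2=\tO(1)$.
\begin{enumerate}[label=(\alph*)]
\item On $\abs{s-\J\nu_i}\le\rho$, the principal logarithm of $F$ is analytic, $(\log F)'=O(1)$, and $\log F(s)=O(\abs{s-\J\nu_i}+H^{-3})$.
\item For $\omega=\nu_i+\sigma_ix/H\in I_i$,
\[
\frac1\eps\log\abs{F(\J\omega)}
=\kappa_i\bigl(u_i+tx-\phi_i(x)\bigr)-\frac{\beta(\omega)x^6}{H}+\tO\Bigl(\frac{1+\abs x^5}{H}\Bigr),
\]
where $\beta(\omega)$ lies between two positive absolute constants.
\end{enumerate}
\end{lemma}

\section{The reduction}\label{sec:reduction}
Lemmas~\ref{lem:reslocal} and~\ref{lem:bandlocal} assume bounds on the gain, whereas the decision problem allows any gain in $\mathbb R^3$. We first derive a coarse bound from stability. The resonant blocks will then sharpen it to the bound needed in the pass bands.

\subsection{Enforcing bounds on stabilizing gains}
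\begin{lemma}[Phase inequality]\label{lem:phase}
If $\K$ is stabilizing, then $\re\bigl(\chi'(\J\omega)/\chi(\J\omega)\bigr)\ge-h/2$ for all real $\omega$.
\end{lemma}
\begin{proof}
Write $\chi=U+Ve^{-hs}$ with real polynomials $U,V$ and $\deg V<\deg U$. The function
\[
\Theta(s)\coloneqq\frac{e^{-hs}\chi(-s)}{\chi(s)}=\frac{U(-s)e^{-hs}+V(-s)}{U(s)+V(s)e^{-hs}}
\]
is analytic and bounded on $\CRHP$, and has modulus one on the imaginary axis. By the Phragm\'en--Lindel\"of principle, $\abs\Theta\le1$ on $\CRHP$. The derivative of $\log\abs\Theta$ with respect to $\re s$ is therefore nonpositive at $\J\omega$. This derivative equals $-h-2\re(\chi'/\chi)(\J\omega)$.
\end{proof}

\begin{proposition}[A priori gain bound]\label{prop:GB}
If $\K$ stabilizes the plant \eqref{eq:plant}, then $\norm r=O(1)$. Moreover, for $\omega\in I_1\cup I_2$, the number $z\coloneqq F(\J\omega)e^{-\J h\omega}-1$ satisfies
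\begin{equation}\label{eq:cone}
\re z\le O(\abs z/H).
\end{equation}
\end{proposition}
\begin{proof}
Stability gives $z\ne0$. The polynomial $U=sD$ has degree at most $46$ and, by \eqref{eq:Wband}, no zeros within distance $\rho$ of $\J\omega$. Hence $U'/U=O(1)$ at $\J\omega$. Cauchy's estimate also gives $F'(\J\omega)=O(\norm r)$. By \eqref{eq:chi},
\[
\frac{\chi'}{\chi}=\frac{U'}U+\frac{F'e^{-\J h\omega}}z-\frac hz-h
\qquad\text{at }\J\omega.
\]
Apply Lemma~\ref{lem:phase} and multiply by $\abs z^2/h$. Since $\abs{U'/U}\le h/4$, we obtain
\begin{equation}\label{eq:quad}
\re z+\tfrac14\abs z^2\le O\bigl(\norm r\abs z/H\bigr).
\end{equation}
Thus $\abs z\le4+O(\norm r/H)$. At $\omega=\nu_1,\nu_2$, where $\abs W\ge2/3$, this gives $\norm r\le O(1)+O(\norm r/H)$. Therefore $\norm r=O(1)$, and \eqref{eq:quad} implies \eqref{eq:cone}.
\end{proof}

\subsection{Correctness}
We begin with the direction from feasible triples to stabilizing gains.

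\begin{proposition}[Sufficiency]\label{prop:suff}
Let $(t,u_1,u_2)$ be $\eta$-feasible, with entries of modulus at most $X^{10}$. Then the gain \eqref{eq:coord} is stabilizing, and $\mg(\K)\ge H^{-6}$.
\end{proposition}
\begin{proof}
It suffices to show that $\chi_\delta$ has no zeros in $\CRHP$ whenever $\abs\delta\le H^{-6}$. Suppose that $s$ is such a zero. Conjugating $s$ and $\delta$ if necessary, assume $\im s\ge0$. Note that $r=1+\tO(H^{-4})$ on $\CRHP$.

\emph{Case 1: $\abs s\le H^{-7}/2$.} Here $D(s)\ne0$ and $sW=-H^{-14}(1+O(H^{-7}))$. The equation $\chi_\delta(s)=0$ becomes $(1-\delta)s=-H^{-14}(1+O(1/H))$. This gives $\re s<0$, a contradiction.

\emph{Case 2: $s\in\Delta_l$.} We use \eqref{eq:reslocal}. For $l=1$ it gives $\re p=t-c+\frac12+O(H^{-2})$, and for $l=-1$ it gives $\re p=\frac12-t+O(H^{-2})$. Both are negative by~\ref{F1}. For $l=0$ it reads
\[
p-\J t=(\zeta-\J t)-\Xi(\J t)-\bigl(\Xi(p)-\Xi(\J t)\bigr)+O(H^{-2}).
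\]
By Proposition~\ref{prop:res}(i), the first two terms on the right are $\tO(1/H)$ and the third is $\tO(Y^{-2}\abs{p-\J t})$. Hence $p-\J t=\tO(1/H)$. Taking real parts now yields
\[
H\re p=\Psi(t)-\lambda_1u_1-\lambda_2u_2+\tO(1/Y),
\]
which is negative by~\ref{F2}. Each case contradicts $\re p\ge0$.

\emph{Case 3: all other $s$.} Here $sD\ne0$, so
\begin{equation}\label{eq:root}
F(s)=(1-\delta)e^{hs}.
\end{equation}
Propositions~\ref{prop:band} and~\ref{prop:res} give $F(s)=W_b(s)+\tO(1/H)$, so $\abs{W_b(s)}\ge1-\tO(1/H)$. Outside the disks of radius $\rho$ around $\pm\J\nu_i$, the modulus of $W_b$ on $\CRHP$ is at most an absolute constant less than one. Thus $\abs{s-\J\nu_i}\le\rho$ for some $i$.

Write $s=\varrho+\J\omega$ with $\varrho\ge0$ and $\omega=\nu_i+\sigma_ix/H$. By Lemma~\ref{lem:bandlocal}(a) and \eqref{eq:root},
\begin{equation}\label{eq:lower}
\log\abs{F(\J\omega)}\ge\log\abs{F(s)}-O(\varrho)\ge\tfrac12h\varrho-2H^{-6}.
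\end{equation}
In Lemma~\ref{lem:bandlocal}(b), the sum of the last two terms is bounded above by $\tO(1/H)$ uniformly in $x$, because the negative term has the higher degree. Consequently
\begin{equation}\label{eq:near}
\phi_i(x)-tx-u_i\le\tO(1/H).
\end{equation}
By \eqref{eq:convex}, this forces $x=\tO(1)$. Then \eqref{eq:lower} and Lemma~\ref{lem:bandlocal}(b) give $\varrho=\tO(H^{-6})$, and Lemma~\ref{lem:bandlocal}(a) gives $\log F(s)=\tO(1/H)$. Comparing arguments in \eqref{eq:root} and using \eqref{eq:lattice}, we find that $x$ is within $\tO(1/H)$ of an integer $m$. Hence \eqref{eq:near} also holds with $m$ in place of $x$, which contradicts~\ref{F3}.
\end{proof}

The converse must hold for every real gain.

\begin{proposition}[Necessity]\label{prop:nec}
If $\K\in\mathbb R^3$ stabilizes the plant \eqref{eq:plant}, then its coordinates $(t,u_1,u_2)$ are $(-\eta)$-feasible.
\end{proposition}
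\begin{proof}
Proposition~\ref{prop:GB} gives $\norm r=O(1)$, so $\zeta=O(H^4)$. By Lemma~\ref{lem:reslocal} with $\delta=0$, equation \eqref{eq:reslocal} has no solution with $\re p\ge0$ and $\abs p\le H^{11}/2$. The disks used below have centers and radii $O(H^4)$ and lie in this set.

\emph{Condition~\ref{F1}.} For $l=1$ and $l=-1$, the affine function $f_l-\zeta$ has a zero $p_*$ with real part $t-c+\frac12$ and $\frac12-t$, respectively. If $\re p_*\ge\eta$, then Rouch\'e's theorem on the disk $\abs{p-p_*}\le\eta/2$ produces a solution of \eqref{eq:reslocal}. Hence~\ref{F1} holds, and in particular $\abs t\le X$.

\emph{Condition~\ref{F2}.} Let $p_*\coloneqq\zeta-\Xi(\J t)$ and $\varrho\coloneqq\re p_*$. By Proposition~\ref{prop:res}(i),
\[
H\varrho=\Psi(t)-\lambda_1u_1-\lambda_2u_2+\tO(1/Y),\qquad \im p_*=t+\tO(1/H).
\]
Suppose that~\ref{F2} fails. Then $\varrho\ge(\lambda_1+\lambda_2)\eta/(2H)$, so $1/H=\tO(\varrho)$. On the circle $\abs{p-p_*}=\varrho/2$ we have $p-\J t=\tO(\varrho)$, and therefore
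\[
\abs{f_0(p)-\zeta-\mathcal E_0(p)-(p-p_*)}
=\abs{\Xi(p)-\Xi(\J t)-\mathcal E_0(p)}=\tO(\varrho/Y^2)<\varrho/2.
\]
Rouch\'e's theorem again produces a solution. Hence~\ref{F2} holds.

\emph{Bounds on $u_1,u_2$.} Apply \eqref{eq:cone} at $\omega=\nu_i$. Since $W_b(\J\nu_i)=1$ and $\Phi(\J\nu_i)=0$, equations \eqref{eq:Wband} and \eqref{eq:lattice} give $z=r(\J\nu_i)-1+O(H^{-7})$. Put $\bar u\coloneqq\abs{u_1}+\abs{u_2}$. By Lemma~\ref{lem:coord},
\[
\re z=\eps\bigl(\kappa_iu_i+O(H^{-2})\bigr),\qquad \abs z=\eps\,O(HX+\bar u).
\]
Thus $u_i\le O(X+\bar u/H)$ for $i=1,2$. Condition~\ref{F2} gives $\lambda_1u_1+\lambda_2u_2\ge-\tO(1)$. Since both weights are positive, it follows that $\bar u\le\tO(1)+O(\bar u/H)$. So $\bar u=\tO(1)$, and Lemma~\ref{lem:bandlocal} applies.

\emph{Condition~\ref{F3}.} Suppose that $u_i+tm>\phi_i(m)+\eta$ for an integer $m$. Then $m=\tO(1)$ by \eqref{eq:convex}. For $\abs{x-m}\le1/4$, Lemma~\ref{lem:bandlocal}(a) and \eqref{eq:lattice} show that $F(\J\omega)e^{-\J h\omega}$ has a continuous argument equal to $-2\pi\sigma_i(x-m)+\tO(1/H)$. This argument vanishes at some $x=m+\tO(1/H)$. At that frequency Lemma~\ref{lem:bandlocal}(b) gives $\abs{F(\J\omega)}>1$. Hence $z$ is real and positive there, which contradicts \eqref{eq:cone}.
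\end{proof}

\subsection{Parameter choice and the main result}
Fix an integer $q$ large enough for all preceding statements, and take $Y=X^q$.

\begin{theorem}[Reduction]\label{thm:main}
There is a polynomial-time map from QC instances to plants with unit delay, order at most $45$ and relative degree at least two, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item The image of a YES instance has a stabilizing PID gain with modulus margin at least $X^{-24q}$.
\item The image of a NO instance has no stabilizing PID gain.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the plant \eqref{eq:plant} and normalize its delay. Lemma~\ref{lem:plant} gives the order and the relative degree. Parts (a) and (b) follow from Lemma~\ref{lem:round} and Propositions~\ref{prop:suff} and~\ref{prop:nec}, since $H^{-6}=X^{-24q}$. The number $h$ in \eqref{eq:scales} is obtained from $O(\log X)$ binary digits of $\pi$, which can be computed in polynomial time. All other data result from $a,b,c,X$ and $h$ by a bounded number of rational operations. They therefore have $O(\log X)$ bits and are computable in polynomial time.
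\end{proof}

\begin{theorem}[NP-hardness]\label{thm:nphard}
PID stabilization is NP-hard, even for plants with unit delay and order at most $45$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:main} reduces the NP-complete problem QC to this class of instances.\end{proof}

\section{A polynomial-time algorithm for PI control}\label{sec:pi}
In this section the plant is strictly proper and of arbitrary order $n$, with $h=1$ and $k_D=0$. An integer $\ell\ge0$ is given, and $\mu\coloneqq2^{-\ell}$. ``Polynomial'' means polynomial in $\ell$ and the encoding length of the plant. Put
\[
U\coloneqq sD,\qquad V\coloneqq(k_Ps+k_I)N,\qquad
B(\K)\coloneqq\{\omega\ge0:\abs{V(\J\omega)}\ge\abs{U(\J\omega)}\}.
\]
Since $\chi(0)=k_IN(0)$, we may assume that $N(0)\ne0$ and consider only gains with $k_I\ne0$. Then $U$ and $V$ have no common imaginary zero. The set $B(\K)$ is compact, contains $0$, and has at most $n+1$ components. Set $w\coloneqq5(n+1)$ and $w_1\coloneqq(n+1)w$.

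We use the following standard fact~\cite{Col:75}, \cite[Chs.~5, 11 and~14]{BPR:06}. Consider a first-order formula over $\mathbb R$ with rational coefficients, densely encoded polynomials, and a bounded total number of variables. In time polynomial in its length one can eliminate the quantifiers and compute a cylindrical decomposition adapted to the resulting polynomials. The cells are connected, and their projections to the first axis partition that axis into points and open intervals. One also obtains an algebraic sample point in each cell, which can be taken rational in the open cells.

\subsection{Root counts and crossover intervals}
\begin{lemma}[Root count]\label{lem:count}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item One can compute in polynomial time an integer $\Omega\ge1$ such that, for every stabilizing PI gain, $B(\K)$ lies in $[0,\Omega]$ and has measure less than $w$.
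\item Let $\K$ be rational, of polynomial length, with $\abs{\chi(\J\omega)}\ge\frac\mu8\abs{V(\J\omega)}$ on $B(\K)$. Then one can decide in polynomial time whether $\K$ is stabilizing.
\end{enumerate}
\end{lemma}
\begin{proof}
In both parts $\chi$ has no imaginary zeros. Since $\chi(s)/(1+s)^{n+1}\to1$ at infinity in $\CRHP$, the increment of $\arg\chi(\J\omega)$ over $\mathbb R$ is $\pi(n+1-2n_+)$, where $n_+$ is the number of zeros in $\CRHP$. The real roots of $\abs{U(\J\omega)}^2-\abs{V(\J\omega)}^2$ cut $\mathbb R$ into at most $2n+3$ intervals. On each of them we write
\begin{equation}\label{eq:split}
\chi=U\,(1+L)\quad\text{if }\abs V\le\abs U,\qquad
\chi=Ve^{-\J\omega}\,(1+1/L)\quad\text{if }\abs V\ge\abs U.
\end{equation}
In either case the last factor has positive real part, so its argument changes by less than $\pi$.

(a) Each root of $U$ or $V$ contributes at most $\pi$ to the total increment. The exponential contributes $-2\abs{B(\K)}$, where $\abs{B(\K)}$ is the measure. If $n_+=0$, then
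\[
\pi(n+1)\le\pi(2n+1)+\pi(2n+3)-2\abs{B(\K)},
\]
so $\abs{B(\K)}<w$. A root bound gives an integer $\Omega_0\ge1$ of polynomial length beyond which $\abs{G(\J\omega)}$ is finite and decreasing. For every PI gain, $\abs{L(\J\omega)}$ decreases there as well. We can therefore take $\Omega=\Omega_0+w$.

(b) It suffices to evaluate the total increment with error less than $\pi$. By \eqref{eq:split}, it is a signed sum of $O(n^2)$ terms of three kinds: interval lengths, angles subtended by an interval at a root of $U$ or $V$ not lying on it, and principal arguments of $1+L$ or $1+1/L$ at endpoints. Root separation bounds show that the distances from these roots to the intervals are at least $2^{-\mathrm{poly}}$. At finite endpoints, $\abs{1+L}=\abs{1+1/L}\ge\mu/8$. Hence approximations of the roots and endpoints to polynomially many bits suffice, and these are computable in polynomial time.
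\end{proof}

The next lemma is where PI and PID controllers differ.

\begin{lemma}[Only one interval slides]\label{lem:slide}
One can compute in polynomial time a finite set $\mathcal I$ of nonnegative integers, containing $0$, with the following property. For every stabilizing PI gain, the set $\{\omega\in B(\K):\dist(\omega,\mathcal I)\ge1\}$ lies in a single interval of length at most $w_1$.
\end{lemma}
\begin{proof}
With $\vartheta=k_P^2/k_I^2$ and $\gamma=k_I^2$, the set $B(\K)$ equals
\[
B(\vartheta,\gamma)\coloneqq\bigl\{\omega\ge0:\gamma(1+\vartheta\omega^2)\abs{N(\J\omega)}^2\ge\abs{U(\J\omega)}^2\bigr\},
\]
which grows with $\gamma$. Let $\gamma^*(\vartheta)\in(0,\infty)$ be the supremum of those $\gamma$ for which it contains no interval of length $w$. Put $B^*(\vartheta)\coloneqq B(\vartheta,\gamma^*(\vartheta))$. Up to finitely many points, this is the union of the sets with $\gamma<\gamma^*(\vartheta)$, so its measure is at most $w_1$. By Lemma~\ref{lem:count}(a), $B(\K)\subseteq B^*(\vartheta)$ for every stabilizing gain.

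The planar set $\{(\vartheta,\omega):\vartheta\ge0,\ \omega\in B^*(\vartheta)\}$ is defined by a formula with a bounded number of variables. Eliminate the quantifiers, and compute a cylindrical decomposition adapted to the resulting polynomials and all their partial derivatives. It partitions the half-line $\vartheta\ge0$ into polynomially many points and open intervals, which we call pieces. Over an open piece, the components of $B^*(\vartheta)$ are intervals $[\omega_i^-(\vartheta),\omega_i^+(\vartheta)]$ with continuous endpoints. Each endpoint is a simple root in $\omega$ of one of the listed polynomials, whose partial derivatives have constant signs along it. By the implicit function theorem, each endpoint is constant or strictly monotone.

Say that a component \emph{slides} if its endpoints are both strictly increasing or both strictly decreasing. Fix $\vartheta$ in an open piece, and choose disjoint intervals containing the components of $B^*(\vartheta)$ in their interiors. For $\vartheta'\ne\vartheta$ close to $\vartheta$, they contain the corresponding components of $B^*(\vartheta')$. The interval around a sliding component then contains a point of $B^*(\vartheta)\setminus B^*(\vartheta')$ and a point of $B^*(\vartheta')\setminus B^*(\vartheta)$. Hence
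\[
\gamma^*(\vartheta)(1+\vartheta\omega^2)-\gamma^*(\vartheta')(1+\vartheta'\omega^2)
\]
changes sign in that interval. This function is affine in $\omega^2$, so it changes sign at most once on $\omega\ge0$. Thus at most one component slides over each piece.

The positions of a component that does not slide are nested. They therefore stay within distance $w_1$ of its left endpoint at the sample value of the piece. Let $\mathcal I$ consist of the nonnegative integers within distance $w_1+2$ of some $\lfloor\omega_i^-(\vartheta)\rfloor$, where $\vartheta$ ranges over the sample values of all pieces, including the one-point pieces. For every $\vartheta$, all points of $B^*(\vartheta)$ at distance at least $1$ from $\mathcal I$ then belong to the sliding component.
\end{proof}

\subsection{Search with one integer unknown}
\begin{theorem}[PI stabilization]\label{thm:pi}
There is a deterministic algorithm that, given a strictly proper plant with dead time and an integer $\ell\ge0$, runs in time polynomial in $\ell$ and the encoding length of the plant. It either returns a rational stabilizing PI gain or correctly reports that no stabilizing PI gain has modulus margin at least $2^{-\ell}$.
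\end{theorem}
\begin{proof}
Take $\Omega$ and $\mathcal I$ from Lemmas~\ref{lem:count} and~\ref{lem:slide}. Let $\mathcal I'$ be the set of nonnegative integers within distance $w_1+3$ of $\mathcal I$. Choose a rational $\tilde\pi$ with $2\Omega\abs{\pi-\tilde\pi}<\mu/16$. Truncating and rounding Taylor series gives, in polynomial time, polynomials $T_i$ and $T$ over $\mathbb Q(\J)$ with
\[
\begin{aligned}
\abs{T_i(\omega)-e^{-\J\omega}}&<\mu/8&&\text{for }i\in\mathcal I',\ \abs{\omega-i}\le1,\\
\bigl\lvert T(\omega,m)-e^{-\J(\omega-2\pi m)}\bigr\rvert&<\mu/8&&\text{for real }\abs m\le\Omega,\ \abs{\omega-2\tilde\pi m}\le w_1+5.
\end{aligned}
\]
For $\mathcal A\in\{\mathcal I,\mathcal I'\}$, let $\mathcal O(\mathcal A)$ be the set of $(m,k_P,k_I)\in\mathbb R^3$ with $\abs m<\Omega$ and $k_I\ne0$ such that every $\omega\in B(\K)$ satisfies one of the following, with $U,V$ evaluated at $\J\omega$:
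\begin{enumerate}[label=(O\arabic*)]
\item\label{O1} $\abs{\omega-i}<1$ and $\abs{U+VT_i(\omega)}>\frac\mu4\abs V$ for some $i\in\mathcal A$;
\item\label{O2} $\dist(\omega,\mathcal A)>2$, $\abs{\omega-2\tilde\pi m}<w_1+5$ and $\abs{U+VT(\omega,m)}>\frac\mu4\abs V$.
\end{enumerate}
This set is defined by a formula of polynomial length in four variables. It is open, because these conditions are open while $B(\K)$ is locally bounded and has a closed graph.

\emph{The algorithm.} For both choices of $\mathcal A$, compute a cylindrical decomposition of $\mathcal O(\mathcal A)$ with $m$ as the first coordinate. From each cell of the $m$-axis that contains an integer of modulus less than $\Omega$, choose one such integer. Decompose the open planar slice of $\mathcal O(\mathcal A)$ at that integer, and take the rational sample points of its open cells. They meet every component of the slice. Each of these polynomially many gains satisfies the hypothesis of Lemma~\ref{lem:count}(b). Test them all, and return a stabilizing one if there is any.

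It remains to show that the search succeeds if some stabilizing $\K^*$ has $\mg(\K^*)\ge\mu$.

\emph{The gain $\K^*$ is represented.} On $B(\K^*)$ we have $\abs\chi/\abs V=\abs{1+1/L}\ge\mu/2$, as one sees by treating $\abs L\le2$ and $\abs L>2$ separately. Let $E\coloneqq\{\omega\in B(\K^*):\dist(\omega,\mathcal I)\ge1\}$, which has diameter at most $w_1$. Suppose that $E$ is nonempty and all its points have distance greater than $2$ from $\mathcal I$. Choose an integer $m^*$ with $2\pi m^*$ within $\pi$ of a point of $E$. Then $(m^*,\K^*)\in\mathcal O(\mathcal I)$. In the remaining case, all of $B(\K^*)$ is within $w_1+2$ of $\mathcal I$, and $(m^*,\K^*)\in\mathcal O(\mathcal I')$ with $m^*=0$. Let $\mathcal A$ be the corresponding set.

\emph{Stability is constant on the integer points of a component.} Let $\alpha$ be the odd function with
\[
\alpha(\omega)=\min\bigl\{1,\max\{0,\dist(\omega,\mathcal A)-1\}\bigr\}\qquad\text{for }\omega\ge0.
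\]
It is continuous because $0\in\mathcal A$. For $(m,\K)\in\mathcal O(\mathcal A)$, consider the closed curve
\[
\omega\longmapsto\frac{U(\J\omega)+V(\J\omega)\,e^{-\J\omega+2\pi\J m\alpha(\omega)}}{(1+\J\omega)^{n+1}},
\qquad\omega\in\mathbb R\cup\{\infty\}.
\]
It avoids zero for $\abs\omega\notin B(\K)$ because $\abs V<\abs U$ there. It avoids zero for $\abs\omega\in B(\K)$ by \ref{O1}, \ref{O2} and conjugate symmetry. The curve depends continuously on $(m,\K)$, so its winding number is constant on each component of $\mathcal O(\mathcal A)$.

If $m$ is an integer, the exponential equals $e^{-\J\omega}$ whenever $\abs\omega\in B(\K)$. At the other frequencies we can deform it linearly into $e^{-\J\omega}$ without creating a zero. The winding number is then $-n_+$. Hence every point with integer $m$ in the component of $(m^*,\K^*)$ gives a stabilizing gain.

\emph{Conclusion.} The cell containing $(m^*,\K^*)$ projects onto a cell of the $m$-axis, from which the algorithm chose an integer $m$. It therefore contains a point $(m,\K')$. The component of the slice that contains $\K'$ also contains a tested gain $\K$. Then $(m,\K)$ lies in the component of $(m^*,\K^*)$, so $\K$ is stabilizing.
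\end{proof}

An algorithm with the same guarantee for PID gains would decide QC in polynomial time. It would suffice to run it on the plants of Theorem~\ref{thm:main} with $\ell=24q\lceil\log_2X\rceil$. Thus none exists unless $\mathrm P=\mathrm{NP}$.

\section{Concluding remarks}\label{sec:concl}
Theorems~\ref{thm:nphard} and~\ref{thm:pi} place a complexity threshold for dead-time plants between PI and PID control. The hardness has two immediate variants. The first concerns a derivative filter with a given rational time constant $\tau>0$. The controllers $k_P+k_I/s+k_Ds/(1+\tau s)$ are exactly the functions $K(s)/(s(1+\tau s))$ with $\deg K\le2$. Applied to the strictly proper plant $(1+\tau s)G(s)e^{-s}$, they give the same characteristic function up to a Hurwitz factor. Stabilization by such controllers is therefore NP-hard as well. The second concerns static output feedback. A companion realization of $-(s^2,s,1)^{\mathsf T}N/(sD)$ has characteristic function $\chi$ under delayed static feedback. Hence static output feedback stabilization with a unit input delay is NP-hard for one input, three outputs and at most $46$ states.

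Three questions are left open. The first is the smallest plant order at which PID stabilization is hard, since we have made no effort to reduce $45$. The second concerns conditioning. Our plants have coefficients of exponential size, and by Lemma~\ref{lem:bandlocal} their stabilizing gains have margin $\tO(H^{-5})$. The reduction thus says nothing about PID tuning with a fixed positive margin, or with a moderate product of bandwidth and delay. The third is the exact problem. Theorem~\ref{thm:pi} may miss PI gains whose margin is below $2^{-\ell}$, and we do not know whether exact PI stabilizability is in P or whether PID stabilization is in NP. For PI control, it would suffice to show that every stabilizable plant admits a margin that is at most exponentially small in a polynomial of its encoding length.

\appendices
\section{Construction of the gain coordinates}\label{app:coord}
\begin{proof}[Proof of Lemma~\ref{lem:coord}]
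Take $r_0\coloneqq(s^2+17s+18)/K_0$. Then
\[
\re r_0(\J\omega)=\frac{(18-\omega^2)(1-2\omega^2)+17\omega^2}{\abs{K_0(\J\omega)}^2}
=\frac{2(\omega^2-1)(\omega^2-9)}{\abs{K_0(\J\omega)}^2}.
\]
This vanishes at $\omega=1$ and $\omega=3$, with derivatives $-16$ and $48/149$. So $\kappa_1=16$ and $\kappa_2=48/149$. Also $r_0(2\J)=\J\xi$ with $\xi=(-266+30\J)/53$, and $\re(1/\xi)<0$.

Let $r_*\coloneqq(s^2+4)/K_0$. Then $r_*(2\J)=0$, $\re r_*(\J)=-3/2$ and $\re r_*(3\J)=85/298$. Define
\[
\tilde r_1\coloneqq1-\tfrac{298}{85}\,r_*,\qquad \tilde r_2\coloneqq1+\tfrac23\,r_*.
\]
The real part of $\tilde r_l$ is positive at $\J\nu_l$ and zero at the other pass frequency, and $\tilde r_l(2\J)=1$. Multiply $\tilde r_l$ by a positive rational so that its real part at $\J\nu_l$ becomes $\kappa_l$. Then add the rational multiple of $r_0$ that makes its value at $2\J$ a real multiple of $\xi$, and call the result $r_l$. The addition changes neither the real parts at $\J\nu_1,\J\nu_2$ nor the real part of the value at $2\J$ divided by $\xi$. Hence $\lambda_l\coloneqq-r_l(2\J)/\xi$ is a positive rational. The real parts at $\J\nu_1$ and $\J\nu_2$ show that $r_0,r_1,r_2$ are linearly independent.
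\end{proof}

\section{Estimates in the pass bands}\label{app:band}
\begin{proof}[Proof of Lemma~\ref{lem:bandlocal}]
(a) On $\abs{s-\J\nu_i}\le2\rho$ we have $r=1+\tO(H^{-4})$. By \eqref{eq:Wband}, $\abs{F-1}\le1/2$ there. So $\log F$ is analytic and bounded, and Cauchy's estimate bounds its derivative on the disk of radius $\rho$. At the center $W=1+O(H^{-14})$, so $\log F(\J\nu_i)=\tO(H^{-4})=O(H^{-3})$.

(b) By \eqref{eq:Wband}, at $s=\J\omega$,
\[
\log\abs F=\log\abs r+\log\abs{1-\eps\Phi}+\log\abs{W_b}+O(H^{-14}).
\]
For the first term, $\log\abs r=\re(r-1)+\tO(H^{-8})$. Expanding \eqref{eq:coord} at $\nu_i$ with Lemma~\ref{lem:coord} gives
\[
\frac1\eps\log\abs r=\kappa_i(u_i+tx)+\tO\Bigl(\frac{1+x^2}H\Bigr).
\]
For the second term, Proposition~\ref{prop:band}(ii) and $\abs x\le H$ give $\Phi=\tO(1+x^4)$. Together with $\eps\Phi=\tO(1/H)$, this yields
\[
\frac1\eps\log\abs{1-\eps\Phi}=-\re\Phi+O(\eps\abs\Phi^2)
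=-\kappa_i\phi_i(x)+\tO\Bigl(\frac{1+\abs x^5}H\Bigr).
\]
For the third term, $Z(\J\omega)$ has a simple zero at $\nu_i$ and no other zero or pole on $I_i$. Hence
\[
\frac1\eps\log\abs{W_b}=-\frac{H^5}2\log\bigl(1+\abs{Z(\J\omega)}^6\bigr)=-\frac{\beta(\omega)x^6}H,
\]
with $\beta$ between two positive absolute constants. Adding the three estimates proves the claim.
\end{proof}

\end{document}
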